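\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\QED}{\hfill\mbox{\bf Q.E.D.}}

\begin{document}

\title{Mean-Field Multi-Agent Reinforcement Learning on a Network of States: Sharp Rates for Localized Execution}
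\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mean-field multi-agent reinforcement learning (MARL) on a {\it network of states}, a decentralized policy can be evaluated from $k$-hop information with an error that is exponentially small in $k$. This paper asks how much is lost, relative to a central controller, when agents must also {\it act} on $k$-hop information.

For Lipschitz models and agents who share a random signal, the worst-case loss is of order $k^{-2}$ on {\it every} network of diameter at least $2k+10$. The constants do not depend on the size, degree or expansion of the network or on the number of agents, and no weak-coupling condition is needed. More generally, we find the minimax rate for every doubling modulus of continuity at the empty neighborhood. Without the shared signal, the minimax rate for Lipschitz models on networks of maximum degree $\Delta\ge4$ is $\min\{k,\log^*(\Delta+k)\}/k^2$, where $\log^*$ is the iterated logarithm.

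The rates come from conservation of mass. We construct locally computable partitions of an arbitrary graph whose boundaries pass only where the population is thin, and show that the optimal Q-function nearly splits over them.
\end{abstract}

{\bf Keywords:} Multi-Agent Reinforcement Learning, Mean-Field Control, Localized Policies, Low-Diameter Decomposition

\section{Introduction}
In routing, ride-sharing and fleet management, many identical agents move on a graph and interact with those nearby. Gu, Guo, Wei and Xu \cite{GGWX} model such systems as mean-field MARL on a {\it network of states}. They prove that the team Q-function of a decentralized policy depends on states more than $k$ hops away only up to $O(\gamma^{k/2})$, where $\gamma$ is the discount factor. From this they derive an actor-critic method that competes with the best policy in a parameterized decentralized class. How good decentralized policies are in the first place is not addressed there.

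For the {\it network of agents}, where each agent has a fixed node \cite{QWL}, Zhang et al.\ \cite{ZQXLCW} bound the gap between $k$-hop and centralized policies by a negative power of $k$, under weak interactions and entropy regularization. Later results on that model also restrict the influence of one agent on another \cite{SC,CRMC}. Some restriction is needed, since strongly coupled agents on an expander cannot be coordinated locally.

For moving agents, near-optimality has been obtained by letting information travel far. Mondal, Aggarwal and Ukkusuri \cite{MAU} give every agent the whole initial distribution and assume a small discount factor. DeWeese and Qu \cite{DQ24,DQ25} obtain a gap that is exponentially small in a visibility radius, but agents linked by a chain of visibility act as one group, and a group can span the system. To our knowledge, the gap on a network of states with a hard limit on the range of information has not been studied.

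\paragraph{Our work.}
A network of states has a feature that a network of agents lacks: the strength of an interaction depends on the mass present, and the total mass is one. Among $k$ concentric spheres, some two consecutive ones carry mass $O(1/k)$. In a Lipschitz model, ignoring the interaction between them disturbs a mass $O(1/k)$ of agents by $O(1/k)$ each. This suggests a gap of order $k^{-2}$, whatever the graph. The difficulty is to place all the cuts at once, consistently and from local information, on a graph that may expand.

We show that this can be done. The analysis has three parts: a decoupling bound for the optimal Q-function, a random partition adapted to the population, and a deterministic counterpart of that partition. With matching lower bounds, they give the following worst-case gaps for fixed $\gamma$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
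\hline
Dependence on the mean field & Shared signal & Order of the gap\\
\hline
modulus $\omega$ & yes & $\sup_{0<j\le k}\frac jk\,\omega(e^{-j}/k)$\\
$L$-Lipschitz & yes & $\min\{1,\frac1k\log(1+L/k)\}$\\
modulus $Lm^\alpha$, $L\le k^\alpha$ & yes & $Lk^{-1-\alpha}$\\
same, maximum degree $\Delta\ge4$ & no & $Lk^{-1-\alpha}\min\{k,\log^*(\Delta+k)\}$\\
\hline
\end{tabular}
\end{center}

The third line is sharp on each graph of diameter at least $2k+10$. In that regime paths, grids and expanders are equally hard.

\paragraph{Our contribution.}
For networked MARL, the results compare stationary $k$-hop policies with the centralized optimum, uniformly in the initial distribution. Unlike the bounds above, they need no small coupling, regularization or long-range communication, and their order in $k$ is optimal.

For low-diameter decompositions \cite{LS}, the partition of Calinescu, Karloff and Rabani \cite{CKR} cuts a ball of radius $\rho$ with probability $O(\rho/k)$ times the logarithm of a volume ratio at scale $k$ \cite{FRT,KLMN,MN}. Bounding this ratio by the number of agents $N$ would give a gap $O(\log N/k)$. Our version bounds the probability by the mass of the {\it small} ball, and never cuts a ball much heavier than $\rho/k$. This is what takes the gap below $1/k$. Our deterministic partition uses the algorithm of Schneider and Wattenhofer \cite{SW}. Two of our lower bounds adapt known devices: indistinguishable planted and random parity constraints \cite{BOT}, and Ramsey arguments against local symmetry breaking \cite{Linial,CHW,LW}.

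\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\log_+=\max\{\log,0\}$. The number of applications of $\log_2$ that bring $x$ to at most $1$ is $\log^*x$. Total variation distance is $\TV$, and $|\nu|$ is the total mass of a nonnegative vector $\nu$. As in \cite{GGWX}, $\mu(Y)$ is the {\it restriction} of a vector $\mu$ to a set $Y$. Positive constants $c,C$ may change from line to line.

\section{Mean-field MARL with Localized Execution}\label{sec:setup}

\subsection{Review of the Network of States}
We use the model of \cite{GGWX}. The states $\Sc$ are the vertices of a finite undirected graph with distance $d$, and $\Ac$ is a finite action set. Let $\Nc_s^u=\{y:d(s,y)\le u\}$ and $\Nc_s=\Nc_s^1$. There are $N$ agents, with states $s_t^i$ and empirical distribution $\mu_t$. When agent $i$ plays $a_t^i$, her mean reward and next state are
\[
r\big(s_t^i,\mu_t(\Nc_{s_t^i}),a_t^i\big)\in[0,1],\qquad
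s_{t+1}^i\sim P\big(\cdot\mid s_t^i,\mu_t(\Nc_{s_t^i}),a_t^i\big).
\]
The kernel $P(\cdot\mid s,\nu,a)$ is supported on $\Nc_s$, and the moves are conditionally independent. Both $r$ and $P$ are defined for all {\it fields} $\nu$ on $\Nc_s$, that is, nonnegative vectors with entries in $\frac1N\mathbb Z$ and $|\nu|\le1$.

The agents at state $s$ form a team, whose action $h(s)$ is their empirical action distribution. For $\gamma\in(0,1)$, a policy $\Pi$ has value
\[
V^\Pi(\mu)=\E\Big[\sum_{t\ge0}\gamma^t\,\frac1N\sum_i r\big(s_t^i,\mu_t(\Nc_{s_t^i}),a_t^i\big)\,\Big|\,\mu_0=\mu\Big].
\]
Let $V^*(\mu)$ and $Q^*(\mu,h)$ be the optimal value and Q-function of a controller who sees and directs all agents. We define $Q^*$ in the same way for sub-populations, keeping the weight $1/N$ for each agent. For $Y\subset\Sc$, let $\mu_Y=\mu\mathbf 1_Y$. Thus $Q^*(\mu_Y,h)$ is the optimal Q-function of the agents now in $Y$ after all others are removed. It depends on $h$ only through $h(Y)$. Finally, the mass of a ball is
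\[
m(s,u)=|\mu(\Nc_s^u)|.
\]

\subsection{Localized Policies and the Optimality Gap}

\paragraph{Policies with $k$-hop information.}
Let $k\ge1$ be an integer. Under a {\it $k$-hop policy}, the teams draw $h_t(s)\sim\Pi_s(\cdot\mid\mu_t(\Nc_s^k))$ independently. The team-decentralized policies of \cite{GGWX} have this form with radius $0$. Under a $k$-hop policy {\it with a shared signal}, $\Pi_s$ may also depend on a random variable $\xi_t$ seen by all teams. The $\xi_t$ are i.i.d., and $\xi_t$ is independent of $\mu_t$ and of the past, so it carries no information about the system. Define
\[
\Gap_k=\inf_{\Pi}\max_\mu\big(V^*(\mu)-V^\Pi(\mu)\big),
\]
with the infimum over $k$-hop policies. Let $\Gap_k^{\rm sh}\le\Gap_k$ be the same quantity when a shared signal is allowed.

\paragraph{Strength of the interaction.}
We only measure how much a thin crowd can affect an agent. A {\it modulus of order $p\ge0$} is a nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(\lambda m)\le\lambda^p\omega(m)$ for all $\lambda\ge1$.

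\begin{Assumption}[Modulus at the empty neighborhood]\label{ass}
For all $s,a$ and all fields with $|\nu|,|\nu'|\le m$,
\[
|r(s,\nu,a)-r(s,\nu',a)|\le\omega(m),\qquad
\TV\big(P(\cdot\mid s,\nu,a),P(\cdot\mid s,\nu',a)\big)\le\omega(m).
\]
\end{Assumption}

A model satisfying Assumption \ref{ass} is called an {\it $\omega$-model}. If $r$ and $P$ are $L$-Lipschitz in $\nu$ for the $\ell_1$ norm, one may take $\omega(m)=\min\{1,2Lm\}$. Every model qualifies with $\omega(m)=\mathbf 1\{m>0\}$. Discontinuities away from $\nu=0$, such as capacity thresholds, are compatible with a linear $\omega$.

\section{Analysis of Localized Execution}
We first bound the error made by splitting the population into clusters (Section \ref{sec:dec}). We then construct clusters with a small error, with a shared signal (Section \ref{sec:rand}) and without one (Section \ref{sec:det}).

\subsection{Decoupling of the Optimal Q-function}\label{sec:dec}
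Let $\Cc$ be a partition of $\Sc$ into clusters. A set is {\it split} if it meets at least two clusters. For an integer $\rho\ge1$, define
\[
\Gamma_\rho(\mu,\Cc)=\sum_{x:\ \Nc_x^\rho\text{ is split}}\mu(x)\,\omega\big(m(x,\rho)\big).
\]

\begin{Lemma}[Decoupling]\label{lem:dec}
In an $\omega$-model, for all $\mu$, $h$ and $\Cc$,
\[
\Big|Q^*(\mu,h)-\sum_{Y\in\Cc}Q^*(\mu_Y,h)\Big|\le\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\,\Gamma_{3t+1}(\mu,\Cc).
\]
\end{Lemma}

The proof is in Appendix \ref{app:dec}. No contraction is needed, because a perturbation spreads at finite speed and the field felt by an agent never exceeds the mass that could have reached her.

\subsection{Random Partitions Adapted to the Population}\label{sec:rand}

\begin{Definition}
A map $(\mu,\xi)\mapsto\Cc$ is a $k$-local rule if the cluster of each state $s$ is contained in $\Nc_s^k$ and is determined by $\mu(\Nc_s^k)$ and $\xi$. The rule is deterministic if it does not use $\xi$.
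\end{Definition}

\begin{Lemma}[Random partition]\label{lem:rand}
Every graph has a $k$-local rule such that, for all $\mu$, $x$ and integers $\rho\ge1$ with $m(x,\rho)>0$,
\[
\P\big(\Nc_x^\rho\text{ is split}\big)\le\epsilon\log_+\frac{\epsilon}{m(x,\rho)},\qquad\text{where }\epsilon=\frac{1200\rho}{k}.
\]
\end{Lemma}

The rule first contracts every ball that is crowded relative to its surroundings. By conservation of mass, this shrinks distances of order $k$ by only a constant factor. It then applies the partition of \cite{CKR} in the contracted metric. See Appendix \ref{app:rand}.

\subsection{Deterministic Partitions}\label{sec:det}
For a bound $\Delta\ge1$ on the degrees, put
\[
\Lambda=\min\{k,\log^*(\Delta+k)\}.
\]

\begin{Lemma}[Deterministic partition]\label{lem:det}
Let $\alpha>0$. Every graph of maximum degree at most $\Delta$ has a deterministic $k$-local rule such that, for all $\mu$ and integers $\rho\ge1$,
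\[
\sum_{x:\ \Nc_x^\rho\text{ is split}}\mu(x)\,m(x,\rho)^\alpha\le C\Lambda\Big(\frac\rho k\Big)^{1+\alpha},
\]
where $C$ depends only on $\alpha$.
\end{Lemma}

Here each state is given the largest scale at which its ball is heavy. Above that scale the mass grows polynomially, even if the graph grows exponentially, and this allows fast symmetry breaking. See Appendix \ref{app:det}.

\section{Algorithm Design}
Algorithm \ref{alg} turns a partition rule into a policy in which each cluster acts as if it were alone. This idea is that of the Amalgam Policy of \cite{DQ24}, whose groups are the visibility components. Our clusters have bounded radius and may interact with one another immediately.

\begin{algorithm}[ht]
\caption{\textbf{Localized Execution by Clusters}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a $k$-local rule and an estimate $\widehat Q$ of $Q^*$ on sub-populations.
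\FOR{each time $t$ and each team $s$ in parallel}
\STATE Compute the cluster $Y$ of $s$ from $\mu_t(\Nc_s^k)$ and, if the rule uses it, $\xi_t$.
\STATE Find $h(Y)$ maximizing $\widehat Q((\mu_t)_Y,h)$, breaking ties by a fixed order.
\STATE Play $h(s)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All teams of a cluster solve the same problem, so they agree without further messages. The result is a stationary $k$-hop policy.

\begin{Proposition}\label{prop}
In an $\omega$-model, suppose that $|\widehat Q(\nu,h)-Q^*(\nu,h)|\le\varepsilon|\nu|$ for all $h$ and all cluster populations $\nu$. Then the policy $\Pi$ of Algorithm \ref{alg} satisfies
\[
\max_\mu\big(V^*(\mu)-V^\Pi(\mu)\big)\le\frac{2}{(1-\gamma)^2}\sum_{t\ge0}\gamma^t\max_\mu\E\,\Gamma_{3t+1}\big(\mu,\Cc(\mu,\xi)\big)+\frac{2\varepsilon}{1-\gamma}.
\]
\end{Proposition}

The proof is in Appendix \ref{app:prop}. The input $\widehat Q$ can be local as well. The optimal $T$-step Q-function of the cluster of $s$ involves the model only within $k+T$ hops of $s$, and it gives $\varepsilon=\gamma^T/(1-\gamma)$.

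\begin{Remark}[Individual policies]\label{rem:ind}
Suppose that each agent at $s$ samples her action independently from $h(s)$, as in the individual-decentralized policies of \cite{GGWX}. In an $L$-Lipschitz model, this adds at most
\[
\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\min\Big\{1,(1+2L)^{t+1}\sqrt{|\Sc||\Ac|/N}\Big\}
\]
to the bound (Appendix \ref{app:prop}). This term vanishes as $N\to\infty$.
\end{Remark}

\section{Sharp Rates for the Optimality Gap}

\paragraph{Execution with a Shared Signal.}
Define
\[
\Psi_\omega(k)=\sup_{0<j\le k}\ \frac jk\,\omega\Big(\frac{e^{-j}}k\Big).
\]

\begin{Theorem}\label{thm:sh}
Let $\omega$ be a modulus of order $p$. There are $c,C>0$, depending only on $p$, such that the following hold for all $k\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Every $\omega$-model, on any graph and with any $N$, satisfies
\[
\Gap_k^{\rm sh}\le\frac{C}{(1-\gamma)^{4+p}}\,\Psi_\omega(k).
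\]
\item[(ii)] Some $\omega$-model on a graph of maximum degree $7$ satisfies, for infinitely many $N$,
\[
\Gap_k^{\rm sh}\ge\frac{c\gamma}{1-\gamma}\,\Psi_\omega(k).
\]
\item[(iii)] Every connected graph carries an $\omega$-model, not depending on $k$ or $N$, such that
\[
\Gap_k^{\rm sh}\ge\frac{c\gamma}{1-\gamma}\cdot\frac{\omega(1/k)}{k}
\]
whenever the diameter is at least $2k+10$ and $N\ge5k$.
\end{enumerate}
\end{Theorem}

If $\omega(m)=\min\{1,Lm^\alpha\}$ and $L\le k^\alpha$, then $\Psi_\omega(k)=Lk^{-1-\alpha}\sup_{0<j\le k}je^{-\alpha j}$. So (i) and (iii) match on each graph of large diameter. If $\omega(m)=\min\{1,Lm\}$ with $L$ arbitrary, the supremum defining $\Psi_\omega$ is attained at $j=\min\{k,\max\{1,\log(L/k)\}\}$ and has order $\min\{1,k^{-1}\log(1+L/k)\}$. For this $\omega$, all our lower-bound models are $L$-Lipschitz.

In general $\omega(0+)\le\Psi_\omega(k)\le\omega(1/k)$. Hence the gap tends to zero uniformly over graphs and populations if and only if $\omega$ is continuous at $0$. Part (iii) also shows that exponential decay of the team Q-functions \cite{GGWX} does not yield exponential decay of the gap, even on a path.

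\paragraph{Execution without a Shared Signal.}
The teams must now break symmetry using only the names of the states and the population they see.

\begin{Theorem}\label{thm:det}
Let $\omega(m)=\min\{1,Lm^\alpha\}$ with $L,\alpha>0$. There are $c,C>0$, depending only on $\alpha$, such that the following hold for all $k\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Every $\omega$-model on a graph of maximum degree at most $\Delta$ satisfies
\[
\Gap_k\le\frac{CL}{(1-\gamma)^{4+\alpha}}\cdot\frac{\min\{k,\log^*(\Delta+k)\}}{k^{1+\alpha}}.
\]
\item[(ii)] If $\Delta\ge4$ and $L\le k^\alpha$, some $\omega$-model on a graph of maximum degree at most $\Delta$ satisfies, for infinitely many $N$,
\[
\Gap_k\ge\frac{c\gamma L}{1-\gamma}\cdot\frac{\min\{k,\log^*(\Delta+k)\}}{k^{1+\alpha}}.
\]
\end{enumerate}
\end{Theorem}

For Lipschitz models and any fixed $\Delta\ge4$, the minimax gap therefore has order $\log^*k/k^2$. The policy in (i) is deterministic, while (ii) allows each team to randomize privately. Both theorems are proved in Appendix \ref{app:thm}.

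\begin{Remark}[Scope]
The lower bounds use only the decision at time $0$, so they also hold for policies with memory. Those of Theorem \ref{thm:sh} hold on average over a known law of $\mu_0$. In contrast, the factor $\log^*$ is the cost of one policy serving all $\mu_0$: for a known law, fixing a good realization of $(\xi_t)$ gives a deterministic time-dependent policy that meets Theorem \ref{thm:sh}(i) on average. We do not claim that the powers of $1-\gamma$ are optimal, and we do not study the sample complexity of learning $\widehat Q$.
\end{Remark}

\begin{thebibliography}{99}\small
\bibitem{BOT} A. Bogdanov, K. Obata, L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. {\it FOCS}, 2002.
\bibitem{CKR} G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. {\it SODA}, 2001.
\bibitem{CRMC} S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.
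\bibitem{CHW} A. Czygrinow, M. Ha\'n\'ckowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. {\it DISC}, 2008.
\bibitem{DQ24} A. DeWeese, G. Qu. Locally interdependent multi-agent MDP: theoretical framework for decentralized agents with dynamic dependencies. {\it ICML}, 2024. arXiv:2406.06823.
\bibitem{DQ25} A. DeWeese, G. Qu. Thinking beyond visibility: a near-optimal policy framework for locally interdependent multi-agent MDPs. arXiv:2506.04215, 2025.
\bibitem{ER} P. Erd\H{o}s, R. Rado. Combinatorial theorems on classifications of subsets of a given set. {\it Proc. London Math. Soc.} (3) 2, 1952.
\bibitem{ES} P. Erd\H{o}s, H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. {\it Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12, 1963.
\bibitem{FRT} J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. {\it J. Comput. System Sci.} 69, 2004.
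\bibitem{GGWX} H. Gu, X. Guo, X. Wei, R. Xu. Mean-field multi-agent reinforcement learning: a decentralized network approach. arXiv:2108.02731, 2021.
\bibitem{KLMN} R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. {\it Geom. Funct. Anal.} 15, 2005.
\bibitem{LW} C. Lenzen, R. Wattenhofer. Leveraging Linial's locality limit. {\it DISC}, 2008.
\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. {\it SIAM J. Comput.} 21, 1992.
\bibitem{LS} N. Linial, M. Saks. Low diameter graph decompositions. {\it Combinatorica} 13, 1993.
\bibitem{MN} M. Mendel, A. Naor. Ramsey partitions and proximity data structures. {\it J. Eur. Math. Soc.} 9, 2007.
\bibitem{MAU} W. U. Mondal, V. Aggarwal, S. V. Ukkusuri. On the near-optimality of local policies in large cooperative multi-agent reinforcement learning. {\it TMLR}, 2022. arXiv:2209.03491.
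\bibitem{QWL} G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.
\bibitem{SC} T. Schmidt, K. Cui. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.
\bibitem{SW} J. Schneider, R. Wattenhofer. An optimal maximal independent set algorithm for bounded-independence graphs. {\it Distributed Computing} 22, 2010.
\bibitem{ZQXLCW} Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

We use Vitali's covering lemma in the following form. A finite family of balls has a pairwise disjoint subfamily such that each ball of the family lies in a selected ball with its radius tripled.

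\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

{\it Step 1: The coupling.}
Label the agents and fix initial states and actions with distribution $(\mu,h)$. In the {\it decoupled system}, with states $\tilde s_t^i$, the field of an agent counts only the agents that started in the same cluster as she did. This system is a product of MDPs with additive rewards, so its optimal Q-function is $\sum_YQ^*(\mu_Y,h)$.

Run both systems with the same action profiles. At each step, couple the two moves of each agent maximally, and independently across agents. From time $1$ on, choose the actions by an optimal policy of one of the systems. Given the joint past, the other system still moves by its own kernel, so it earns at most its optimal Q-value. Either system can play the first role. It therefore suffices to bound the expected difference of rewards for arbitrary adapted actions.

{\it Step 2: Finite speed.}
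Let $\delta(x)\in[1,\infty]$ be the distance from $x$ to the complement of its cluster. It changes by at most $1$ along an edge, and $\Nc_x^\rho$ is split exactly when $\delta(x)\le\rho$. We claim that
\begin{equation}\label{eq:cone}
s_t^i\ne\tilde s_t^i\quad\Longrightarrow\quad\delta(s_t^i)\le2t\ \text{ and }\ \delta(\tilde s_t^i)\le2t.
\end{equation}
This is vacuous at $t=0$. Assume it at time $t$, and suppose that agent $i$ is, in either system, at a state $x$ with $\delta(x)>2t+1$. Then she is at $x$ in both. Each $y\in\Nc_x$ lies in the cluster of $x$ and has $\delta(y)>2t$. Hence the same agents occupy $y$ in both systems. They started within distance $t<\delta(y)$ of $y$, and so in the cluster of $x$. Thus agent $i$ feels the same field in both systems and makes the same move. Every other agent has $\delta\le2t+1$ in both systems, and $\delta\le2t+2$ after her move. This proves \eqref{eq:cone} at time $t+1$.

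{\it Step 3: Summation.}
Let agent $i$ start at $x$. If $\delta(x)>3t+1$, then $\delta(s_t^i)>2t+1$, and her two fields at time $t$ coincide by Step 2. In any case, both fields count only agents that started in $\Nc_x^{2t+1}$, so their masses are at most $m(x,3t+1)$. Put
\[
w_t=\mathbf 1\{\delta(x)\le3t+1\}\,\omega\big(m(x,3t+1)\big).
\]
When $s_t^i=\tilde s_t^i$, Assumption \ref{ass} shows that her two rewards differ by at most $w_t$, and that her next states differ with conditional probability at most $w_t$. The expected absolute difference of her rewards at time $t$ is therefore at most $\sum_{u\le t}w_u$. The discounted sum of these bounds is $(1-\gamma)^{-1}\sum_u\gamma^uw_u$. The average of $w_u$ over the agents is $\Gamma_{3u+1}(\mu,\Cc)$. \QED

\section{Proof of Lemma \ref{lem:rand}}\label{app:rand}
Let $K=\lfloor k/50\rfloor$. If $\rho>K$, then $\epsilon>24$ and the bound exceeds $1$. If $K=0$, we may therefore use singletons. Assume from now on that $1\le\rho\le K$, and note that $K\ge k/100$.

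{\it Step 1: Contracting the crowded balls.}
Call a ball $\Nc_y^u$, with $u\in[K]$, {\it crowded} if
\[
m(y,u)>\frac{12u}{K}\,m(y,5K).
\]
Give an edge length $0$ if some crowded ball contains both its ends, and length $1$ otherwise. Let $d'\le d$ be the resulting path pseudometric. Crowded balls have $d'$-diameter $0$. We claim that
\begin{equation}\label{eq:dist}
d\le2d'+K.
\end{equation}

Fix $x$. A crowded ball $\Nc_y^u$ that meets $\Nc_x^K$ satisfies $\Nc_y^u\subset\Nc_x^{3K}\subset\Nc_y^{5K}$, so its mass exceeds $(12u/K)\,m(x,3K)$. Apply Vitali's lemma to all such balls. The selected ones are disjoint subsets of $\Nc_x^{3K}$, so their radii satisfy $\sum u_i\le K/12$.

Call $j\in\{0,\dots,K-1\}$ {\it free} if an edge of length $0$ joins the spheres of radii $j$ and $j+1$ about $x$. Such an edge lies in one of the tripled balls, and a ball of radius $3u_i$ accounts for at most $6u_i$ values of $j$. So at most $K/2$ values are free. Every path from $x$ to a state at distance $K$ thus has length at least $K/2$. Cutting a longer path when it first reaches distance $K$ from its start, and repeating, gives $d'\ge\frac K2\lfloor d/K\rfloor$. This implies \eqref{eq:dist}.

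{\it Step 2: The rule.}
The signal consists of $U$, uniform on $\{6K+1,\dots,7K\}$, and standard exponential variables $(E_z)_{z\in\Sc}$, all independent. Give each occupied state $z$ the key $E_z/\mu(z)$. Let $z(x)$ be the occupied state of least key among those with $d'(x,z)\le U$. The clusters are the fibers of $z(\cdot)$. A state for which $z(x)$ does not exist is a singleton.

The length of an edge is determined by $\mu$ within distance $6K$ of either end. By \eqref{eq:dist}, paths of length at most $7K$ from $x$ stay in $\Nc_x^{15K}$. So $z(x)$ is determined by $\mu(\Nc_x^{21K})$ and the signal. Two states of one cluster have $d'\le14K$, hence $d\le29K$. The cluster of $x$ is therefore determined by $\mu(\Nc_x^{50K})$ and the signal, and the rule is $k$-local.

{\it Step 3: The probability of a split.}
If $\Nc_x^\rho$ is crowded, all its states have the same $d'$-balls, and these have positive mass. So it is never split. Otherwise
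\begin{equation}\label{eq:notcrowded}
m(x,5K)\ge\frac{K\,m(x,\rho)}{12\rho},
\end{equation}
and we argue as in \cite{MN}. Let $b(u)$ be the mass of $\{z:d'(x,z)\le u\}$. Given $U$, the least key within $d'$-distance $U+\rho$ of $x$ lies within $d'$-distance $U-\rho$ with probability $b(U-\rho)/b(U+\rho)$. In that event, all states of $\Nc_x^\rho$ choose it. Using $1-v\le\log(1/v)$ and telescoping,
\[
\P(\Nc_x^\rho\text{ is split})\le\frac1K\sum_{u=6K+1}^{7K}\log\frac{b(u+\rho)}{b(u-\rho)}\le\frac{2\rho}K\log\frac{b(8K)}{b(5K)}\le\frac{2\rho}K\log\frac1{m(x,5K)}.
\]
The lemma follows from \eqref{eq:notcrowded} and $12\rho/K\le\epsilon$. \QED

\section{Proof of Lemma \ref{lem:det}}\label{app:det}
We use the following result.

\begin{Theorem}[Schneider and Wattenhofer \cite{SW}]\label{thm:SW}
Fix a polynomial $f$. Consider graphs in which, for every $j$, each ball of radius $j$ contains at most $f(j)$ independent vertices, and whose vertices carry distinct labels from $[\chi]$, $\chi\ge2$. A deterministic distributed algorithm finds a maximal independent set of every such graph in $T\le C_f\log^*\chi$ rounds. In particular, the output at a vertex is a function of its labeled ball of radius $T$.
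\end{Theorem}

In this section, constants depend only on $\alpha$. Let $K=\lfloor k/C_0\rfloor$, with $C_0$ large. If $K=0$, singletons suffice, since the sum in the lemma is at most $1$. Otherwise put $\ell=\min\{K,\Lambda\}$, $\beta=1+2/\alpha$ and
\[
\phi(u)=\frac uK\min\Big\{1,\Big(\frac{u\ell}K\Big)^{2/\alpha}\Big\}.
\]
This function is increasing, and $\phi(\lambda u)\le\lambda^\beta\phi(u)$ for $\lambda\ge1$.

{\it Step 1: Scales.}
Let $R$ range over $1,2,4,\dots$. Put $x$ in $X_R$ if $R$ is the largest scale with $m(x,R)\ge\phi(R)$, and in $X_0$ if there is no such scale. As $\phi(u)>1$ for $u>K$, only scales $R\le K$ occur, and the scale of $x$ is determined by $\mu(\Nc_x^K)$. Rounding $u$ up to the power of two in $(u,2u]$ gives
\begin{equation}\label{eq:growth}
m(x,u)\le\phi(2u)\qquad\text{if }x\in X_R,\ u\ge R,\quad\text{or if }x\in X_0,\ u\ge1.
\end{equation}

{\it Step 2: Centers.}
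Let $H_R$ be the graph on $X_R$ that joins states at distance at most $2R$. The balls of radius $R$ about an independent set of $H_R$ are disjoint, so such a set has at most $1/\phi(R)$ elements. We choose a maximal independent set $Z_R$ so that membership of $x$ is determined by $\mu(\Nc_x^{C_1K})$, with $C_1$ not depending on $C_0$.

Suppose that $R\ge K/\ell$, so $\phi(R)=R/K$. Alternate vertices of a shortest path in $H_R$ are independent, so the path has at most $2K/R$ vertices. Each component of $H_R$ thus has $d$-diameter at most $4K$. Take its lexicographically first maximal independent set.

Suppose that $R<K/\ell$. Then $\ell<K$, so $\ell=\log^*(\Delta+k)$. Take an independent set in the $H_R$-ball of radius $j$ about $x$. Its balls of radius $R$ lie in $\Nc_x^{(2j+1)R}$, so by \eqref{eq:growth} its size is at most
\[
\phi\big((4j+2)R\big)/\phi(R)\le(4j+2)^{\lceil\beta\rceil}.
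\]
Fix in advance a greedy labeling of $\Sc$ by $\chi=(\Delta+1)^{2k}$ labels that distinguishes states at distance at most $2k$. Since $\log_2\chi\le2k\Delta\le2^{\Delta+k}$, we have $\log^*\chi\le\ell+2$. Apply the output function of Theorem \ref{thm:SW}, with $T\le C\ell$, at each vertex of $H_R$. The $H_R$-ball of radius $T+2$ about $x$ lies within distance $2R(T+2)\le CK\le k$ of $x$. The graph it induces has distinct labels and obeys the same growth bound. In this graph, $x$ and its neighbors have the same outputs as in $H_R$. So independence and maximality hold at every $x$, and the outputs define $Z_R$.

{\it Step 3: Clusters.}
For $z\in Z_R$, let $A_z(u,j)=\{y:|d(z,y)-u|\le j\}$. Let $u_z$ be the least $u\in\{2R,\dots,3R-1\}$ such that
\begin{equation}\label{eq:annulus}
|\mu(A_z(u,j))|\le(2j+1)\,\frac{4\phi(10R)}R\qquad\text{for all }j\in\{0,\dots,2R\}.
\end{equation}
To see that one exists, apply Vitali's lemma to the integer intervals $[u-j,u+j]$ that violate \eqref{eq:annulus}. The annuli of the selected intervals are disjoint subsets of $\Nc_z^{5R}$, whose mass is at most $\phi(10R)$. So these intervals contain at most $R/4$ integers, and at most $3R/4$ values of $u$ fail.

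Call the sets $\Nc_z^{u_z}$, over all $R$ and $z\in Z_R$, the {\it chosen balls}. By maximality of $Z_R$, they cover $\Sc\setminus X_0$. Put two covered states in one cluster if they lie in exactly the same chosen balls, and make each uncovered state a singleton. Clusters have diameter at most $6K$, and the cluster of $x$ is determined by $\mu$ within distance $(C_1+14)K$ of $x$. For $C_0$ large, the rule is $k$-local.

{\it Step 4: The cost.}
Suppose that $\Nc_x^\rho$ is split. Then either $x\in X_0$, or some chosen ball, with center $z\in Z_R$, separates $x$ from a state of $\Nc_x^\rho$. In the latter case $|d(z,x)-u_z|\le\rho$.

First take the states $x$ that lie in $X_0$ or admit such a ball with $R\le\rho$. For the latter, $\Nc_x^\rho\subset\Nc_z^{5\rho}$. In both cases \eqref{eq:growth} gives $m(x,\rho)\le\phi(10\rho)$. These states contribute at most
\[
\phi(10\rho)^\alpha\le C\Big(\frac\rho K\Big)^\alpha\min\Big\{1,\Big(\frac{\rho\ell}K\Big)^2\Big\}\le C\ell\Big(\frac\rho K\Big)^{1+\alpha}.
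\]

Each remaining $x$ has $\Nc_x^\rho\subset A_z(u_z,2\rho)$ for some $z\in Z_R$ with $R>\rho$. By \eqref{eq:annulus}, this annulus has mass at most $C\rho\phi(R)/R$. That mass bounds both $m(x,\rho)$ and the total mass of the states $x$ assigned to $z$. Since $|Z_R|\le1/\phi(R)$, the remaining states contribute at most
\[
\sum_R\frac1{\phi(R)}\Big(\frac{C\rho\,\phi(R)}R\Big)^{1+\alpha}
\le\frac{C\rho^{1+\alpha}}{K^\alpha}\sum_R\min\Big\{\frac1R,\frac{R\ell^2}{K^2}\Big\}
\le C\ell\Big(\frac\rho K\Big)^{1+\alpha}.
\]
Finally, $\ell\le\Lambda$ and $K\ge k/(2C_0)$. \QED

\section{Proof of Proposition \ref{prop} and Remark \ref{rem:ind}}\label{app:prop}
The feasible joint actions form a product over states. So the action $h_t$ of Algorithm \ref{alg} maximizes $\sum_Y\widehat Q((\mu_t)_Y,\cdot)$. This function is uniformly within $\varepsilon+e_t$ of $Q^*(\mu_t,\cdot)$, where $e_t$ is the right side of Lemma \ref{lem:dec} for $\mu_t$ and $\Cc(\mu_t,\xi_t)$. Hence $V^*(\mu_t)-Q^*(\mu_t,h_t)\le2\varepsilon+2e_t$. Telescoping the Bellman equation gives
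\begin{equation}\label{eq:pd}
V^*(\mu)-V^\Pi(\mu)=\E\sum_{t\ge0}\gamma^t\big(V^*(\mu_t)-Q^*(\mu_t,h_t)\big).
\end{equation}
As $\xi_t$ is independent of $\mu_t$, the proposition follows.

For the remark, let $\hat h$ be the empirical distribution of the sampled actions, and put $\theta=\sum_s\mu(s)\TV(\hat h(s),h(s))$. The multinomial variance and the Cauchy--Schwarz inequality give
\[
\E\theta\le\sum_s\sqrt{\mu(s)|\Ac|/N}\le\sqrt{|\Sc||\Ac|/N}.
\]
Given $\hat h$, realize $h$ and $\hat h$ by action profiles that differ for a fraction $\theta$ of the agents. Couple two copies of the system as in Appendix \ref{app:dec}, with equal actions from time $1$ on. Let $\theta_t$ be the expected fraction of agents whose two state-action histories differ by time $t$. For every other agent, the two fields differ in $\ell_1$ by at most twice the realized fraction. So $\theta_{t+1}\le(1+2L)\theta_t$, and the expected average rewards at time $t$ differ by at most $\min\{1,(1+2L)\theta_t\}$. Therefore
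\[
|Q^*(\mu,\hat h)-Q^*(\mu,h)|\le\sum_{t\ge0}\gamma^t\min\{1,(1+2L)^{t+1}\theta\}.
\]
Jensen's inequality and \eqref{eq:pd} complete the proof. \QED

\section{Proof of Theorems \ref{thm:sh} and \ref{thm:det}}\label{app:thm}

\subsection{Upper Bounds}
Run Algorithm \ref{alg} with $\widehat Q=Q^*$. Define
\[
\psi(\epsilon)=\sup_{m>0}\ \omega(m)\min\{1,\epsilon\log_+(\epsilon/m)\}.
\]
Substituting $m=e^{-j}/k$ and using the monotonicity of $\omega$ gives $\psi(1/k)=\Psi_\omega(k)$. Replacing $m$ by $\lambda m$ gives $\psi(\lambda\epsilon)\le\lambda^{1+p}\psi(\epsilon)$ for $\lambda\ge1$. The rule of Lemma \ref{lem:rand} therefore satisfies
\[
\E\Gamma_\rho\le\psi(1200\rho/k)\le(1200\rho)^{1+p}\Psi_\omega(k).
\]
Since $\sum_t\gamma^t(3t+1)^{1+p}\le C(1-\gamma)^{-2-p}$, Proposition \ref{prop} yields Theorem \ref{thm:sh}(i). If $\omega(m)\le Lm^\alpha$, the rule of Lemma \ref{lem:det} has $\Gamma_\rho\le CL\Lambda(\rho/k)^{1+\alpha}$, and Theorem \ref{thm:det}(i) follows in the same way. \QED

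\subsection{Proof of Theorem \ref{thm:sh}(iii)}
Take a longest geodesic and divide its vertices into consecutive cells $(v_j^-,v_j^0,v_j^+)$, $j=0,1,\dots$, leaving at most two over. Let $\Ac=\{-,+\}$. Action $\sigma$ moves an agent from $v_j^0$ to $v_j^\sigma$, and all other states are absorbing. The reward is $1-\omega(\mu(v_{j+1}^-))$ at $v_j^+$ if cell $j+1$ exists, and $1$ everywhere else. This is an $\omega$-model.

Let $n=\lceil(k+2)/3\rceil$. Then $6n+3\le2k+11$, so cells $0,\dots,2n$ exist, and $2n+1\le5k$. Divide the agents among these cells as evenly as possible, so that each has mass at least $1/(10k)$. In the distribution $\mu^\sigma$, the agents of the two end cells are at $v_0^\sigma$ and $v_{2n}^\sigma$, and all others are at the middle of their cells. If everyone plays $\sigma$, no reward is lost. Hence $V^*(\mu^\sigma)=1/(1-\gamma)$.

Fix a $k$-hop policy with a shared signal. Let $x_j$ be the fraction of the agents of cell $j$ that are at $v_j^+$ at time $1$. The end cells are at distance $3n-1>k$ from $v_n^0$, so $x_n$ has the same law under $\mu^+$ and $\mu^-$. Under $\mu^+$ we have $x_0=1$, and under $\mu^-$ we have $x_{2n}=0$. One of the events $\{x_n\le\frac12\}$ and $\{x_n\ge\frac12\}$ has probability at least $\frac12$. So under one of the two distributions, with probability at least $\frac12$, some $j$ has $x_j\ge\frac12\ge x_{j+1}$. The states $v_j^+$ and $v_{j+1}^-$ then each hold mass at least $1/(20k)$ forever. Therefore
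\[
\Gap_k^{\rm sh}\ge\frac\gamma{1-\gamma}\cdot\frac1{40k}\,\omega\Big(\frac1{20k}\Big),
\]
and $\omega(1/(20k))\ge20^{-p}\omega(1/k)$. \QED

\subsection{The Two-Lane Model}\label{app:lane}
The other two lower bounds use the following $\omega$-model over a base graph $B$. Each vertex $v$ gives three states $v^-,v^0,v^+$. For each sign $\sigma$, join $v^0$ to $v^\sigma$, and join $v^\sigma$ to $y^\sigma$ whenever $y\sim v$ in $B$. Action $\sigma$ moves an agent from $v^0$ to $v^\sigma$, which is absorbing. The reward is $1$ at $v^0$ and $1-\omega\big(\sum_{y\sim v}\mu(y^\sigma)\big)$ at $v^\sigma$. The maximum degree is that of $B$ plus one, and the distance between two states is at least that between their vertices in $B$.

Divide the agents into $M$ equal blocks, with $N$ any multiple of $M$, and start each block at some state $v^0$. Call $v$ {\it occupied} if $v^0$ receives a block. The {\it lane} of an occupied vertex is the sign played by most of its agents at time $0$, with $+$ in a tie. It is {\it in conflict} if an occupied neighbor has the same lane. The {\it loss} is the amount by which the discounted reward falls short of $1/(1-\gamma)$. Two facts are immediate.
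\begin{enumerate}
\item[(a)] If the occupied vertices induce a bipartite graph, the central controller has loss $0$.
\item[(b)] The agents of a vertex in conflict contribute a loss of at least $\frac\gamma{1-\gamma}\cdot\frac1{2M}\,\omega\big(\frac1{2M}\big)$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:sh}(ii)}
Choose $j\in(0,k]$ attaining at least half of the supremum $\Psi_\omega(k)$, and let $g=\lceil j\rceil$. For every $l\ge3$ there is a cubic graph with girth at least $l$ and at most $2^{l+1}$ vertices \cite{ES}. Let $F$ be such a graph for $l=g+6$. It has $n\le2^8e^j$ vertices. Put $\tau=2\lceil(k+1)/g\rceil$, so $4\le\tau\le6k/g$. Form $B$ by replacing each edge of $F$ with two parallel paths, of lengths $\tau$ and $\tau+1$. Its maximum degree is $6$.

For $\eta\in\{0,1\}^{E(F)}$, define $\mu^\eta$ as follows. Place one block on each vertex of $F$. For each edge $e$, place $\tau$ blocks on the interior of its path of length $\tau+\eta_e$, in a fixed way that occupies every interior vertex. Then $M=n+\frac32n\tau\le2n\tau$, and $2M\le2^{13}ke^j$.

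Call $\eta$ a {\it cut} if it marks the edges whose ends differ under some assignment of signs to the vertices of $F$. For a cut, the occupied vertices induce a bipartite graph, so (a) applies. Fix a $k$-hop policy with a shared signal. It suffices to bound from below its expected loss for a uniformly random cut.

{\it Step 1: Random cuts look uniform.}
Given $\eta$, the expected loss of the agents starting at $v^0$ depends only on the initial masses within distance $k+1\le g\tau/2$ of $v$ in $B$. These depend on $\eta_e$ only for $e$ inside a ball of $F$ of radius $g/2+2$. By the girth bound, this ball is a tree. On a tree, the coordinates of a uniformly random cut are independent fair bits. Summing over $v$, the expected loss is the same for a uniformly random cut as for $\eta$ uniform on $\{0,1\}^{E(F)}$.

{\it Step 2: A uniform $\eta$ forces conflicts.}
The lanes of the vertices of $F$ define a cut $\eta'$. If the lanes alternate along the occupied path of $e$, then $\eta'_e=\eta_e$, because $\tau$ is even. Otherwise an interior vertex of that path is in conflict. So the number of vertices in conflict is at least the Hamming distance from $\eta$ to the set of cuts.

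There are $1.5n$ edges and at most $2^{n-1}$ cuts. The binary entropy of $1/20$ is below $0.3$, so a Hamming ball of radius $1.5n/20$ has at most $2^{0.45n}$ points. With probability at least $\frac12$, the distance thus exceeds $3n/40$. By (b),
\[
\Gap_k^{\rm sh}\ge\frac\gamma{1-\gamma}\cdot\frac{3n}{80}\cdot\frac1{4n\tau}\,\omega\Big(\frac{e^{-j}}{2^{13}k}\Big)\ge\frac{c\gamma}{1-\gamma}\cdot\frac jk\,\omega\Big(\frac{e^{-j}}k\Big).
\]
The choice of $j$ completes the proof. \QED

\subsection{Proof of Theorem \ref{thm:det}(ii)}
The policy knows the graph and the names of the states. So the identifiers in the usual Ramsey argument cannot be chosen against it. We instead build all identifier sequences into one graph, and let the population select one.

{\it Step 1: Parameters.}
The Erd\H{o}s--Rado bound on Ramsey numbers \cite{ER} gives an absolute constant $C_2$ with the following property. If $w\ge1$ and $\log^*q\ge C_2w$, every two-coloring of the $3w$-subsets of $[q]$ is constant on the $3w$-subsets of some set of size $4w$.

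Let $w=\lfloor c_0\Lambda\rfloor$, with $c_0$ a small absolute constant. If $w=0$, then $\Lambda<1/c_0$, and Theorem \ref{thm:sh}(iii) on a path gives the claim. So assume that $k\ge\Lambda\ge1/c_0$. Put $D=\lceil k/w\rceil\ge2$ and $q=(\Delta-2)^{D-1}$. If $\Delta\ge k$, use $q\ge\Delta/2$. If $\Delta<k$, then $w\le\log^*(2k)$, and $q\ge2^{k/w-1}\ge k$ because $k$ is large. In both cases $q\ge(\Delta+k)/4$. For $c_0$ small, this gives $\log^*q\ge\Lambda-1\ge C_2w$.

{\it Step 2: The base graph.}
We use a shift graph whose vertices are replaced by trees. For each $w$-subset $I$ of $[q]$, take a complete $(\Delta-2)$-ary tree $T_I$ of depth $D$. Below each child of the root, number the leaves by $[q]$. For all $b_1<\dots<b_{w+1}$ in $[q]$, add a {\it connector}: a path of length $2D+1$ from leaf $b_{w+1}$ below the second child in $T_{\{b_1,\dots,b_w\}}$ to leaf $b_1$ below the first child in $T_{\{b_2,\dots,b_{w+1}\}}$. No leaf is used twice, so the resulting graph $B$ has maximum degree $\Delta-1$.

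Given $b=(b_1<\dots<b_{4w})$, let $I_i=\{b_i,\dots,b_{i+w-1}\}$ for $i\in[3w+1]$. Let {\it segment} $i$, for $i\in[3w]$, be the path from the root of $T_{I_i}$ to the root of $T_{I_{i+1}}$ through their connector. Its length $4D+1$ is odd. The segments form an induced path with $M=3w(4D+1)+1\le28k$ vertices. Let $\mu^b$ place one block on each of them. By (a), the central controller has loss $0$.

{\it Step 3: What a root sees.}
Let $w+1\le i\le2w+1$. Crossing a connector replaces one element of the set $I$. If $|i'-i|\ge w$, the sets $I_i$ and $I_{i'}$ are disjoint, so their trees are at distance at least $w(2D+1)>k$. A connector can be entered only from its two trees. Hence only segments $i-w,\dots,i+w-1$ can come within distance $k$ of the root of $T_{I_i}$. The observation of the team at that root is therefore a function of the $3w$-set $\{b_{i-w},\dots,b_{i+2w-1}\}$.

{\it Step 4: A bad population.}
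Fix a $k$-hop policy without a shared signal. The {\it preferred lane} of an occupied vertex is its more likely lane, with $+$ in a tie. Color each $3w$-set arising in Step 3 by the preferred lane of the corresponding root, and color the other $3w$-sets arbitrarily. Take for $b$ a homogeneous set from Step 1.

Under $\mu^b$, the roots with $w+1\le i\le2w+1$ all prefer the same lane. Each of the $w$ segments between them has odd length, so it contains two adjacent vertices that prefer the same lane. These two teams act independently, so their lanes agree with probability at least $\frac14$. At least one of the two vertices is interior to the segment. The expected number of vertices in conflict is thus at least $w/4$. By (b),
\[
\Gap_k\ge\frac\gamma{1-\gamma}\cdot\frac w4\cdot\frac1{56k}\,\omega\Big(\frac1{56k}\Big).
\]
Since $w\ge c_0\Lambda/2$, and $\omega(1/(56k))=L(56k)^{-\alpha}$ when $L\le k^\alpha$, the claim follows. \QED

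\end{document}
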